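\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{qu}[thm]{Question}
\numberwithin{equation}{section}

\newcommand{\KS}{\mathsf{KS}}
\newcommand{\KSp}{\mathsf{KS}^{+}}
\newcommand{\SKS}{\mathsf{SKS}}
\newcommand{\ai}{\mathsf{ai}}
\newcommand{\aid}{\mathsf{ai}{\downarrow}}
\newcommand{\awd}{\mathsf{aw}{\downarrow}}
\newcommand{\acd}{\mathsf{ac}{\downarrow}}
\newcommand{\aiu}{\mathsf{ai}{\uparrow}}
\newcommand{\awu}{\mathsf{aw}{\uparrow}}
\newcommand{\acu}{\mathsf{ac}{\uparrow}}
\newcommand{\swi}{\mathsf{s}}
\newcommand{\med}{\mathsf{m}}
\newcommand{\PHP}{\mathsf{PHP}}
\newcommand{\FPHP}{\mathsf{FPHP}}
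\newcommand{\OPHP}{\mathsf{OPHP}}
\newcommand{\OFPHP}{\mathsf{OFPHP}}
\newcommand{\paths}[1]{\ulcorner #1\urcorner}

\title{On the Proof Complexity of Deep Inference via Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of Das's upper bounds for the deep inference system $\KS$. Instead of rewriting atomic flows, we substitute formulae for atom occurrences, without respecting negation. One substitution removes cocontraction and coweakening from a cut-free proof, in time polynomial in its size and its number of open $\ai$-paths. This yields polynomial simulations of truth tables and of Das's tree-like and multiset versions of Resolution$(f)$. Another substitution, which needs no flows, yields polynomial-size $\KS$ proofs of the functional and onto pigeonhole principles. By a known lower bound, neither these systems nor bounded-depth Frege systems polynomially simulate $\KS$.
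\end{abstract}

\maketitle

\section{Introduction}

In deep inference a rule may be applied anywhere inside a formula. The standard propositional system $\SKS$, due to Br\"unnler and Tiu \cite{BT01}, is polynomially equivalent to Frege systems \cite{BG09}. Removing cut gives the system $\KSp$, and further removing cocontraction and coweakening gives $\KS$. The last of these is still complete, but it has no rule for using a formula twice.

Das \cite{Das15} showed that $\KS$ is nonetheless strong. His main results are as follows.
\begin{enumerate}
\item A $\KSp$ proof can be turned into a $\KS$ proof in time polynomial in its size and the number of open $\ai$-paths in its atomic flow.
\item $\KS$ polynomially simulates truth tables, and the tree-like and multiset versions of Resolution$(f)$ recalled in Dfn.~\ref{dfn:res}.
\item The functional and onto pigeonhole principles have polynomial-size $\KS$ proofs. Hence neither the systems in (2) nor bounded-depth Frege systems polynomially simulate $\KS$.
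\end{enumerate}
He obtains (1) from a graph rewriting system on the atomic flows of Guglielmi and Gundersen \cite{GG08}. He proves termination and confluence, lifts each reduction to proofs, chooses a reduction strategy and bounds the size of normal forms. Items (2) and (3) follow by estimating numbers of paths in particular $\KSp$ proofs. For (3) these are proofs of Je\v r\'abek \cite{Jer09}, which in turn rest on Buss's Frege proofs of the pigeonhole principle \cite{Bus87}.

In this paper we prove all three results without rewriting flows. We use the fact that identity is the only rule of $\KS$ that relates an atom to its dual. So we may substitute unrelated formulae for $a$ and $\bar a$, provided that we can prove the resulting identities.

In Sect.~\ref{sec:norm} we prove (1) by replacing each atom occurrence with a conjunction of copies of itself, one for each path to the conclusion. Cocontractions then become equalities. A single corollary gives the simulations (2), in Sects.~\ref{sec:tt} and~\ref{sec:res}. In Sect.~\ref{sec:php} we prove (3) by replacing ``pigeon $i$ is in hole $j$'' with ``pigeon $i$ is in no other hole'', or similarly with holes and pigeons exchanged. The premiss of each cut then becomes a disjunct of the formula being proved. We include a short proof of Buss's theorem, so the only result about proof size that we assume is the lower bound of \cite{KPW95,PBI93}. It is used for the separation alone.

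Our arguments are related to earlier ones as follows.
\begin{itemize}
\item Substitution along the edges of a flow is used in \cite{GG08,BGGP16}. In particular, one reduction of \cite{GG08} replaces $a$ by $a\wedge a$ along an edge. Numbers of downward paths occur in \cite[Lemma~3.13]{Das15}, as a tool for estimates. Here these numbers define the final proof in one pass.
\item Expressing the negation of a pigeonhole variable by the rest of its row or column is an idea from work of Atserias, Galesi and Pudl\'ak on monotone proofs \cite{AGP02}, which Je\v r\'abek brought to deep inference. Here we use it in a form that creates no cocontractions, so nothing is left to normalise.
\item The translations of truth tables and Resolution are adapted from \cite{Das15}, where the multiset case is traced to a note of Guglielmi. Counting by carry-save addition is the method of \cite{Bus87}.
\end{itemize}

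\section{Deep inference and substitution}\label{sec:prelim}

This section fixes the systems and collects a few standard derivations.

\subsection{Deep inference}
Formulae are built by $\wedge$ and $\vee$ from the units $\top,\bot$ and \emph{atoms}, i.e.\ variables $x$ and their duals $\bar x$. We write $\bar A$ for the De Morgan dual of $A$ and $\equiv$ for syntactic identity. The relation $=$ is the congruence generated by associativity and commutativity of both connectives, together with
\[
A\vee\bot=A,\qquad A\wedge\top=A,\qquad \top\vee\top=\top,\qquad \bot\wedge\bot=\bot .
\]
An empty conjunction is $\top$. We write $A^p$ for the conjunction of $p$ copies of $A$.

\begin{defi}[Systems and proofs]
The \emph{structural} rules, for an atom $a$, are
\[
\begin{array}{lll@{\qquad}lll}
\aid: & \top\to a\vee\bar a & \text{(identity)} & \aiu: & a\wedge\bar a\to\bot & \text{(cut)}\\
\awd: & \bot\to a & \text{(weakening)} & \awu: & a\to\top & \text{(coweakening)}\\
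\acd: & a\vee a\to a & \text{(contraction)} & \acu: & a\to a\wedge a & \text{(cocontraction).}
\end{array}
\]
The \emph{logical} rules are $=$, \emph{switch} and \emph{medial}:
\[
\swi:\ A\wedge[B\vee C]\to(A\wedge B)\vee C,\qquad
\med:\ (A\wedge B)\vee(C\wedge D)\to[A\vee C]\wedge[B\vee D].
\]
The system $\KS$ consists of the logical rules and $\aid,\awd,\acd$. We put $\KSp=\KS\cup\{\awu,\acu\}$ and $\SKS=\KSp\cup\{\aiu\}$.

A \emph{derivation} is a sequence of formulae, each obtained from the previous one by applying a rule to a subformula. It is a \emph{proof} if it begins with $\top$. Its \emph{size} $|\Phi|$ is the number of occurrences of atoms and units in it.\footnote{In \cite{Das15} independent steps may be written side by side. Putting them in sequence costs at most a quadratic increase in size and does not change the flow.} One system \emph{polynomially simulates} another if proofs in the latter can be transformed in polynomial time into proofs of the same formulae in the former.
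\end{defi}

We also use $\to$ for derivations of several steps, and usually leave $=$ steps implicit. Two switches give each of
\begin{align}
[A\vee C]\wedge[B\vee D]&\ \to\ (A\wedge B)\vee C\vee D,\label{eq:join}\\
A\wedge B\wedge[C\vee D]&\ \to\ (A\wedge C)\vee(B\wedge D).\label{eq:split}
\end{align}

\begin{prop}[Generic rules \cite{BT01}]
An instance of a structural rule with an arbitrary formula in place of $a$ can be derived in polynomial time from that structural rule and the logical rules.
\end{prop}
\begin{proof}
By induction on the formula. Identity uses \eqref{eq:join}, and contraction uses medial for conjunctions. Weakening uses $\bot=\bot\wedge\bot=\bot\vee\bot$ and, for the unit $\top$, the switch $\bot=\bot\wedge[\bot\vee\top]\to(\bot\wedge\bot)\vee\top=\top$. The other three rules are dual to these.
\end{proof}

We use generic rules freely. From \eqref{eq:join} and contraction, or from weakening if $k=0$, we obtain polynomial-size $\KS$ derivations
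\begin{equation}\label{eq:gather}
\bigwedge_{i=1}^{k}[A_i\vee C]\ \to\ \Big(\bigwedge_{i=1}^{k}A_i\Big)\vee C .
\end{equation}

\subsection{Atomic flows and substitution}
In a derivation, each atom occurrence outside the last formula has \emph{successors} in the next formula. The premiss of $\acu$ has two, the premisses of $\awu$ and $\aiu$ have none, and the two occurrences in the premiss of $\acd$ share one. Every other occurrence is carried over to a single successor of its own.\footnote{The equations for $=$ neither create nor destroy atom occurrences. The resulting matching of occurrences is regarded as part of an $=$ step.} This graph, with the identities and cuts marked, is the \emph{atomic flow} of \cite{GG08} with its edges subdivided.

\begin{obs}\label{obs:subst}
Replace each atom occurrence in a derivation by a formula, giving an occurrence and its successor the same formula except possibly at $\acu$ steps. Then logical steps remain valid, and $\awd$ and $\acd$ steps become generic weakenings and contractions.
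\end{obs}

Under an ordinary substitution, $x\mapsto A$ and $\bar x\mapsto\bar A$, the remaining steps become generic too. So proofs in each of our systems are closed under ordinary substitution, at polynomial cost.

\section{Normalisation in one pass}\label{sec:norm}

We now eliminate cocontraction and coweakening from $\KSp$ proofs.

\begin{defi}
Let $\Phi$ be a $\KSp$ proof. The \emph{weight} of an atom occurrence is the number of paths of successors leading from it to the conclusion. So occurrences in the conclusion have weight $1$, and the weight of any other occurrence is the sum of the weights of its successors. We define $\paths\Phi$ to be the sum, over all $\aid$ steps, of the product of the weights of the two occurrences created.
\end{defi}

Thus $\paths\Phi$ counts the undirected paths that climb from the conclusion to an identity and return to the conclusion through its other atom. These are the \emph{open $\ai$-paths} of \cite{Das15}.

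\begin{thm}[{\cite[Thm.~3.8]{Das15}}]\label{thm:norm}
A $\KSp$ proof $\Phi$ can be transformed into a $\KS$ proof of the same formula in time polynomial in $|\Phi|+\paths\Phi$.
\end{thm}
\begin{proof}
Put $P=\paths\Phi$. The weights are at most $2^{|\Phi|}$, so they can be computed in binary, from the conclusion upwards, in polynomial time. Replace each occurrence of an atom $a$ of weight $w$ by
\[
a^{w}\quad\text{if }w\le P+1,\qquad\qquad \bot\quad\text{otherwise.}
\]
The conclusion is unchanged, and each formula grows by a factor of at most $P+1$. An occurrence with just one successor has the same weight as that successor, so Obs.~\ref{obs:subst} applies. Three kinds of step remain.
\begin{itemize}
\item The premiss of an $\awu$ step has weight $0$, so the step becomes $\top\to\top$.
\item In an $\acu$ step the weights are $p+q$ above and $p,q$ below. If $p+q\le P+1$, the step becomes the equality $a^{p+q}=a^p\wedge a^q$. Otherwise its premiss becomes $\bot$, and it is a weakening.
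\item Let an $\aid$ step create occurrences of weights $p,q$. If $pq=0$, one of them becomes $\top$ and we introduce the other by weakening. Otherwise $p,q\le pq\le P$, and we need a proof of $a^p\vee\bar a^q$. By \eqref{eq:gather} we have $\top\to[a\vee\bar a]^p\to a^p\vee\bar a$. Taking $q$ copies of this proof and applying \eqref{eq:gather} again gives $a^p\vee\bar a^q$.
\end{itemize}
Each step has been replaced by a $\KS$ derivation constructed in time polynomial in $|\Phi|+P$.
\end{proof}

The following case suffices for all our simulations.

\begin{cor}\label{cor:order}
A $\KSp$ proof $\Phi$ in which every $\acu$ step precedes every $\acd$ step can be transformed in polynomial time into a $\KS$ proof of the same formula.
\end{cor}
\begin{proof}
Choose a formula $M$ in $\Phi$ with no $\acd$ step before it and no $\acu$ step after it. Paths do not merge before $M$ and do not branch after it. So distinct paths from an occurrence above $M$ to the conclusion pass through distinct occurrences in $M$, and all weights are at most $|\Phi|$. Hence $\paths\Phi\le|\Phi|^3$.
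\end{proof}

\section{Truth tables}\label{sec:tt}

Our first simulation will also dispose of the arithmetic in the next section.

\begin{thm}\label{thm:tt}
A $\KS$ proof of a tautology $\tau$ in $k$ variables can be constructed in time polynomial in $2^k+|\tau|$. That is, $\KS$ polynomially simulates truth tables.
\end{thm}
\begin{proof}
Cocontraction, identity and \eqref{eq:split} give
\[
\gamma\ \to\ \gamma\wedge\gamma\wedge[x\vee\bar x]\ \to\ (\gamma\wedge x)\vee(\gamma\wedge\bar x).
\]
Starting from $\top$ and splitting on each variable in turn, we derive $\bigvee_\alpha\gamma_\alpha$. Here $\alpha$ ranges over assignments, and $\gamma_\alpha$ is the conjunction of the atoms true under $\alpha$.

Any formula $A$ true under $\alpha$ follows by weakenings from a conjunction of at most $|A|$ true atoms. This is seen by induction on $A$, keeping both conjuncts of a conjunction and one true disjunct of a disjunction. So each $\gamma_\alpha$ yields $\tau$ by cocontractions, coweakenings and weakenings. Finally contract the $2^k$ copies of $\tau$, and apply Cor.~\ref{cor:order}.
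\end{proof}

\section{Separations via the functional and onto pigeonhole principles}\label{sec:php}

We first prove the pigeonhole principle with cut. We then show that, for its functional and onto variants, one substitution removes all the cuts.

\begin{defi}[Pigeonhole principles]
For $n\geq1$, let $i,i'$ range over the pigeons $U=\{0,\dots,n\}$ and $j,j'$ over the holes $V=\{1,\dots,n\}$. Put\footnote{In \cite[Dfn.~5.1]{Das15} the two families of binary conjunctions are printed the other way round. This does not affect $\FPHP_n$ or $\OFPHP_n$. The standard version given here is the one that makes $\PHP_n$ and $\OPHP_n$ tautologies, and is the one used in the derivations there.}
\begin{gather*}
\PHP_n\equiv\bigvee_i\bigwedge_j\bar a_{ij}\ \vee\ \bigvee_j\bigvee_{i<i'}(a_{ij}\wedge a_{i'j}),\\
\mathsf F_n\equiv\bigvee_i\bigvee_{j<j'}(a_{ij}\wedge a_{ij'}),\qquad
\mathsf O_n\equiv\bigvee_j\bigwedge_i\bar a_{ij}.
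\end{gather*}
The variants are $\FPHP_n\equiv\mathsf F_n\vee\PHP_n$, $\OPHP_n\equiv\mathsf O_n\vee\PHP_n$ and $\OFPHP_n\equiv\mathsf O_n\vee\mathsf F_n\vee\PHP_n$.
\end{defi}

\subsection{Proofs with cut}
The next lemma follows from \cite{Bus87} and \cite{BG09}, and is used in that form in \cite{Das15}. We prove it to keep the upper bound self-contained. The proof counts the true $a_{ij}$ by rows and by columns. All the numbers involved have $O(\log n)$ bits, so each arithmetical step can be checked by a truth table, a device for which we claim no novelty.

\begin{lem}[Buss]\label{lem:buss}
$\PHP_n$ has $\SKS$ proofs of size polynomial in $n$.
\end{lem}
\begin{proof}
A \emph{numeral} is a pair of lists of formulae. Under an assignment the lists denote two binary numbers, and the \emph{value} of the numeral is their sum. The sum of three bits is their parity plus twice their majority. Applying this in every position, padding with $\bot$ where needed, turns three binary numbers into two with the same sum. Doing so twice turns numerals $u,v$ into a numeral $u\oplus v$ whose value is the sum of theirs. The lists grow in length by at most two, and each new entry is a formula of constant size in the old entries and their duals.

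Halve $U$ and $V$ repeatedly, splitting each interval $K$ with $|K|>1$ into nearly equal parts $K_0,K_1$. Let $I,I'$ range over the $O(n)$ intervals obtained from $U$, and $J$ over those obtained from $V$. We identify singletons with their elements. Let $N(i,j)$ be the numeral with lists $(a_{ij})$ and $(\bot)$, and for $|J|>1$ and $|I|>1$ respectively put
\[
N(i,J)\equiv N(i,J_0)\oplus N(i,J_1),\qquad N(I,J)\equiv N(I_0,J)\oplus N(I_1,J).
\]
The recursion has depth $O(\log n)$. So each $N(I,J)$ has $O(\log n)$ entries, each of depth $O(\log n)$ and hence of polynomial size. Also put $Z(i,j)\equiv\bar a_{ij}$ and $Z(i,J)\equiv Z(i,J_0)\wedge Z(i,J_1)$.

An equation or inequality between values of boundedly many of these numerals is a Boolean function of $O(\log n)$ entries. We express it by its disjunctive normal form in those entries, which has polynomial size. Say that $B$ follows \emph{locally} from $B_1,\dots,B_k$ if $\bar B_1\vee\dots\vee\bar B_k\vee B$ is a polynomial-size substitution instance of a tautology in $O(\log n)$ variables. Such a formula has a polynomial-size proof, by Thm.~\ref{thm:tt} and ordinary substitution.

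Starting from the clauses of $\overline{\PHP_n}$, we obtain the following formulae in order, treating smaller intervals first. Each follows locally from at most five earlier ones. The variables of the tautology stand for entries of the numerals mentioned and, in (c) and (d), for the formulae $Z$.
\begin{enumerate}
\item[(a)] $N(I,J)=N(I_0,J)+N(I_1,J)$, for $|I|>1$. This needs no premisses: by the definition of $\oplus$, it is a tautology in the entries of the two summands.
\item[(b)] $N(I,J)=N(I,J_0)+N(I,J_1)$, for $|J|>1$. If $|I|=1$, argue as in (a). Otherwise use (b) for $I_0,I_1$ and (a) for $J,J_0,J_1$.
\item[(c)] $Z(i,J)\vee[N(i,J)\ge1]$. If $|J|=1$, this is a tautology in one variable. Otherwise use (c) for $J_0,J_1$ and (b).
\item[(d)] $N(I,V)\ge|I|$. If $I=\{i\}$, use (c) and the clause $\overline{Z(i,V)}$. Otherwise use (d) for $I_0,I_1$ and (a).
\item[(e)] $[N(I,j)=0]\vee[N(I',j)=0]$, for disjoint $I,I'$. For two singletons use the clause $\bar a_{ij}\vee\bar a_{i'j}$. Otherwise, if say $|I|>1$, use (e) for $(I_0,I')$ and $(I_1,I')$, and (a).
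\item[(f)] $N(I,j)\le1$. If $|I|=1$, this is a tautology in one variable. Otherwise use (f) for $I_0,I_1$, (e) for $(I_0,I_1)$, and (a).
\item[(g)] $N(U,J)\le|J|$. If $|J|=1$, this is (f). Otherwise use (g) for $J_0,J_1$ and (b).
\end{enumerate}
Now $\bot$ follows locally from $N(U,V)\ge n+1$ and $N(U,V)\le n$.

To carry this out in $\SKS$, start from $\overline{\PHP_n}$ and add these $O(n^3)$ formulae as conjuncts, one at a time. If $B$ follows locally from conjuncts with conjunction $C$, copy them by cocontraction and use $C\to C\wedge[\bar C\vee B]\to(C\wedge\bar C)\vee B\to B$. Once $\bot$ is a conjunct, coweaken the others. This gives $\overline{\PHP_n}\to\bot$, and hence $\top\to\PHP_n\vee\overline{\PHP_n}\to\PHP_n$.
\end{proof}

\subsection{Removing the cuts}
We need only the following property of the two variants.

\begin{lem}\label{lem:blocks}
Let $H$ be a disjunction whose variables are partitioned into blocks. Suppose that, for each block $X$, the disjuncts of $H$ include $\bigwedge_{x\in X}\bar x$ and all $x\wedge y$ with $x,y\in X$ distinct, up to $=$. Then an $\SKS$ proof of $H$ can be transformed in polynomial time into a $\KS$ proof of $H$.
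\end{lem}
\begin{proof}
It suffices to prove $H$ in $\KS$ extended by \emph{deletions} $D\to\bot$, where $D$ is a disjunct of $H$. Indeed, given such a proof, add a disjunct $H$ to every line, introducing it at the start by weakening. A deletion in a context $\xi\{\ \}$ is then simulated by weakening, switches and contraction:
\[
\xi\{D\}\vee H\ \to\ \xi\{\bot\vee H\}\vee H\ \to\ \xi\{\bot\}\vee H\vee H\ \to\ \xi\{\bot\}\vee H .
\]
At the end contract $H\vee H$.

Take an $\SKS$ proof of $H$. By ordinary substitution of $\top$ we may assume that all its variables occur in $H$. We may also assume, as in \cite{BT01}, that it has no $\awu$ or $\acu$ steps. For if $a\to B$ is such a step, then $\bar a\vee B$ has a constant-size $\KS$ proof, and we can use a cut instead: $a\to a\wedge[\bar a\vee B]\to(a\wedge\bar a)\vee B\to B$.

Now replace every positive occurrence of each variable $x$, with block $X$, by
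\[
x^*\ \equiv\bigwedge_{y\in X\setminus\{x\}}\bar y ,
\]
and leave the occurrences of $\bar x$ alone. By Obs.~\ref{obs:subst}, only the cuts, the identities and the conclusion need attention.
\begin{itemize}
\item A cut becomes $x^*\wedge\bar x\to\bot$. This is a deletion, since $x^*\wedge\bar x=\bigwedge_{y\in X}\bar y$.
\item An identity becomes $\top\to x^*\vee\bar x$. For each $y\in X\setminus\{x\}$, a generic identity and a deletion give $\top\to\bar y\vee\bar x\vee(x\wedge y)\to\bar y\vee\bar x$. Conjoin these proofs and apply \eqref{eq:gather}.
\item In the conclusion we restore each replaced occurrence by identity, switch and deletion: $x^*\to x^*\wedge[\bar x\vee x]\to(x^*\wedge\bar x)\vee x\to x$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}[{\cite[Sect.~5]{Das15}}]\label{thm:php}
$\FPHP_n$, $\OPHP_n$ and $\OFPHP_n$ have $\KS$ proofs of size polynomial in $n$.
\end{thm}
\begin{proof}
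All three have polynomial-size $\SKS$ proofs, by Lemma~\ref{lem:buss} and weakening. Apply Lemma~\ref{lem:blocks}, taking as blocks the rows $\{a_{ij}:j\in V\}$ for $\FPHP_n$ and $\OFPHP_n$, and the columns $\{a_{ij}:i\in U\}$ for $\OPHP_n$.
\end{proof}

The lower bound we need is due to Kraj\'\i\v cek, Pudl\'ak and Woods, and to Pitassi, Beame and Impagliazzo.

\begin{thm}[\cite{KPW95,PBI93}]\label{thm:lower}
For every $d$ there is $\varepsilon>0$ such that, for all large $n$, depth-$d$ Frege proofs of $\OFPHP_n$ have size at least $2^{n^\varepsilon}$.
\end{thm}

\begin{cor}
The formulae $\OFPHP_n$ exponentially separate $\KS$ from bounded-depth Frege systems, cut-free sequent calculi, truth tables, Resolution and Resolution$(f)$. None of these polynomially simulates $\KS$.
\end{cor}
\begin{proof}
Combine Thms.~\ref{thm:php} and~\ref{thm:lower}. The truth table of $\OFPHP_n$ has $2^{n(n+1)}$ rows. A cut-free proof of this formula, or a Resolution$(f)$ refutation of its dual, contains only formulae of bounded depth, and translates into bounded-depth Frege at polynomial cost.
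\end{proof}

\section{Simulations of tree-like and multiset Resolution}\label{sec:res}

We treat Resolution together with Kraj\'\i\v cek's extensions of it \cite{Kra01}, in the formulation of \cite{Das15}, which has no logical axioms.

\begin{defi}\label{dfn:res}
A \emph{term} is a conjunction of atoms. A \emph{line} is a set of terms, read as their disjunction. The rules are
\[
\frac{\Gamma}{\Gamma\cup\Delta}\,,\qquad
\frac{\Gamma\cup\{s\}\quad\Delta\cup\{t\}}{\Gamma\cup\Delta\cup\{s\wedge t\}}\,,\qquad
\frac{\Gamma\cup\{a_1\wedge\dots\wedge a_k\}\quad\Delta\cup\{\bar a_1,\dots,\bar a_k\}}{\Gamma\cup\Delta}\,.
\]
A \emph{refutation} of the hypotheses $\Gamma_1,\dots,\Gamma_r$ is a list of lines ending with $\emptyset$, in which each entry is a hypothesis or is inferred from earlier entries. It is \emph{tree-like} if each entry serves at most once as a premiss. In the \emph{multiset} version, lines are multisets and $\cup$ adds multiplicities. Resolution$(f)$ bounds the size of terms by $f(N)$, where $N$ is the number of inferences, and Resolution allows only atoms as terms.
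\end{defi}

\begin{thm}[{\cite[Sect.~6]{Das15}}]\label{thm:res}
A tree-like or multiset refutation of $\Gamma_1,\dots,\Gamma_r$ can be transformed in polynomial time into a $\KS$ proof of $\bar\Gamma_1\vee\dots\vee\bar\Gamma_r$. So, for every $f$, $\KS$ polynomially simulates tree-like Resolution$(f)$ and multiset Resolution$(f)$.
\end{thm}
\begin{proof}
For each inference we derive, from the dual of its conclusion, the disjunction of the duals of its premisses. For the first rule this is a coweakening. For the other two, writing $s\equiv a_1\wedge\dots\wedge a_k$ in the last, we use \eqref{eq:split}:
\begin{align*}
\overline{\Gamma\cup\Delta\cup\{s\wedge t\}}&\ \to\ \bar\Gamma\wedge\bar\Delta\wedge[\bar s\vee\bar t\,]\ \to\ (\bar\Gamma\wedge\bar s)\vee(\bar\Delta\wedge\bar t\,),\\
\overline{\Gamma\cup\Delta}\ \to\ \bar\Gamma\wedge\bar\Delta&\ \to\ \bar\Gamma\wedge\bar\Delta\wedge[\bar s\vee s]\ \to\ (\bar\Gamma\wedge\bar s)\vee(\bar\Delta\wedge s).
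\end{align*}
For multisets, the first arrow in each row is an equality. For sets, it cocontracts the conjuncts that the union has identified, and we finish by coweakening any conjunct repeated within a disjunct. None of these derivations uses contraction.

We now read the refutation backwards, maintaining a disjunction of duals of entries. Begin with the dual of the last entry, which is $\top$. While some inferred entry is present, take the latest one, contract its copies into one, and apply the derivation above. Each entry is treated at most once, and each round adds at most one disjunct. When only hypotheses remain, contract and weaken to obtain $\bar\Gamma_1\vee\dots\vee\bar\Gamma_r$.

This is a $\KSp$ proof of polynomial size. In the multiset case it has no cocontractions. In the tree-like case no entry enters the disjunction twice, so all its contractions come at the end. In both cases Cor.~\ref{cor:order} applies.
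\end{proof}

\section{Conclusions}

We have recovered the upper bounds and separations of \cite{Das15} from two substitutions. The first replaces the rewriting theory of flows, and its corollary replaces the estimates by flow length and by contraction loops in the applications. The second takes proofs with cut of the functional and onto pigeonhole principles straight to $\KS$.

Both have limits. Lemma~\ref{lem:blocks} does not apply to the unrestricted principle $\PHP_n$, for which quasipolynomial-size $\KS$ proofs are given in \cite{Das14}. Thm.~\ref{thm:norm} gives only an exponential bound when there are exponentially many open $\ai$-paths. In particular, our arguments do not settle the following case, left unresolved in \cite{Das15}.

\begin{qu}
Does $\KS$ polynomially simulate Resolution over sets, without the restriction to tree-like refutations?
\end{qu}

\end{document}
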